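# Twelve convex structures make ART3, ART3+ and block projections exponentially slow in intensity-modulated radiation therapy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herman and Chen accelerated the finitely convergent algorithm ART3 by skipping constraints, and tested the result, ART3+, on a planar model of radiation therapy with a 0–1 dose matrix. We determine how much a choice of constraints can achieve in that model when exact feasibility is required. Fix three or more beam directions and a beamlet width of at least two pixels. For a body of large radius $N$ we construct a plan with twelve convex polygonal structures, three integer dose levels and a full dimensional feasible region. Started from zero, the ART3 step needs $2^{\Omega(N)}$ updates on this plan under every control. The bound persists if each step may project exactly onto the intersection of any $cN$ constraints, for a small constant $c>0$. For integer prescriptions with a full dimensional feasible region, the order of the exponent is sharp for ART3 and ART3+, and both are polynomial with two beams. Finally, from specially chosen starting points, either algorithm can need exponentially many updates while the other stops within three sweeps.

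*Keywords:* Radiation therapy planning; Linear inequalities; Projection methods; Lower bounds

## 1. Introduction

A plan for intensity-modulated radiation therapy (IMRT) prescribes minimum doses for planning target volumes (PTVs) and maximum doses for organs at risk (OARs). Finding beamlet intensities that meet the prescription is a linear feasibility problem. If its solution set is full dimensional, then both ART3 [1] and the variant ART3+ of Herman and Chen [2] solve it in finitely many steps. The two algorithms differ only in their *control*, the rule that selects the next constraint. In the experiments of [2], ART3+ was between 1.45 and 3.17 times faster. We ask how far a better control could go in the model used for those experiments.

The model is as follows. Fix $D$ pairwise nonparallel beam directions and a width $w\ge2$. The body is the disc of radius $N$ about the origin, and we identify its $J$ pixels with the points of $\mathbb Z^2$ in it. For each direction, the plane is partitioned into parallel half-open strips of width $w$. The strips that meet the body are the beamlets. There are $I=\Theta(N)$ of them in all.

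The vector $x$ of intensities must lie in $X=[0,10]^I$. The dose $\langle a_j,x\rangle$ at pixel $j$ is the sum of the intensities of the $D$ beamlets containing it. A *plan* assigns integer dose bounds $0\le\underline p_j<\bar p_j\le10D$ to each pixel. Together with the intensity bounds, this gives $K=I+J$ constraints
$$L_k=\{x\in\mathbb R^I:\ \underline p_k\le\langle a_k,x\rangle\le\bar p_k\},\qquad L=\bigcap_{k=1}^K L_k ,$$
and a point of $L$ is sought. The pixels of a PTV of *level* $\alpha$ have the bounds $[\alpha,10D]$, and those of an OAR of level $\beta$ have $[0,\beta]$. All others have $[0,10D]$. The bounds $0$ and $10D$ hold automatically on $X$. In [2], $D=5$, $w=4$ and $N$ is about 200.

The closest earlier lower bounds known to us are those of Goffin [3] and Telgen [4], who showed that the relaxation method for linear inequalities is not polynomial. It is also known that 0–1 matrices can be exponentially ill conditioned; see [5]. In these works the matrix is designed for the purpose. Here the beams fix the matrix, the data are small integers, and a plan usually consists of a few solid regions. One could therefore hope for a polynomial bound, particularly in view of the practical success of ART3+ [6,7]. Gorissen [8] asks why it so often needs only a moderate number of iterations.

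We show that these features of the model do not yield a polynomial bound. Our example has a fixed number of large convex structures, and it survives arbitrary changes of their contours within a prescribed distance. It defeats every control, and also exact projections onto blocks whose size is a small fixed fraction of the number of unknowns. Three beams suffice for it, whereas with two beams ART3 and ART3+ are polynomial. A similar division between two and three directions is known for the integer problems of discrete tomography [9].

Section 2 describes the algorithms. Section 3 constructs the plans and proves the lower bound, and Section 4 shows that it is sharp. Section 5 compares ART3 with ART3+, and Section 6 discusses the scope of the results.

## 2. The algorithms

### 2.1. ART3 and ART3+

A *check* of constraint $k$ tests whether $x\in L_k$. If not, an *update* follows. When the distance from $x$ to the slab $L_k$ is at most half its width, $x$ is reflected in the nearer bounding hyperplane. Otherwise $x$ is projected onto the middle hyperplane. An update ends in $L_k$ and does not increase the distance to any point of $L_k$ [2, Section 2.1].

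A *full sweep* checks all $K$ constraints in a fixed order. ART3 repeats full sweeps until one of them makes no update.

ART3+ has the same stopping rule, but inserts an inner loop after every other kind of full sweep, that is, after each one that makes an update. This loop cycles through the list of constraints that caused updates in the sweep. It updates on a violated constraint and deletes a satisfied one, and it ends when the list is empty.

Both algorithms stop at a point of $L$ whenever $L$ is full dimensional [2, Theorems 2 and 3]. The *natural order* lists the pixels row by row and then the intensity bounds.

### 2.2. General iterative steps

For a set $B$ of pixels, let $L(B)$ consist of the points of $X$ that satisfy the constraints of the pixels in $B$. A move from $x$ to $x'$ is a *$B$-step* if
$$\|x'-v\|\le\|x-v\|\qquad\text{for all }v\in L(B).$$
An ART3 update is a $B$-step with $|B|\le1$. Projection onto $L(B)$, with any relaxation parameter in $[0,2]$, is also a $B$-step.

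Let $\mathcal E=\{E_1,\dots,E_m\}$ be a family of pairwise disjoint sets of pixels. We say that a sequence $x^0,x^1,\dots$ is *$\mathcal E$-skipping* if every $x^{t+1}$ is a convex combination of points, each obtained from one of $x^0,\dots,x^t$ by a $B$-step with $B$ disjoint from at least one $E_\mu$. The sets $B$ and the indices $\mu$ may vary in any way.

Every $B$ with $|B|<m$ qualifies. For $m\ge2$ the definition therefore covers ART3 updates under any control, including one chosen with full knowledge of the problem. It also covers weighted averages of the projections onto all the individual constraints.

**Lemma 1.** *Let $z\in\mathbb R^I$. Suppose that for each $\mu$ there is a $z^\mu\in X$ with $\|z^\mu-z\|\le\tau$ that satisfies all pixel constraints outside $E_\mu$. Then every $\mathcal E$-skipping sequence satisfies*
$$\|x^t-z\|\le\|x^0-z\|+2\tau t .$$

**Proof.** If $B$ is disjoint from $E_\mu$, then $z^\mu\in L(B)$. A $B$-step from $x$ to $x'$ thus gives
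$$\|x'-z\|\le\|x'-z^\mu\|+\tau\le\|x-z^\mu\|+\tau\le\|x-z\|+2\tau .$$
The result follows by convexity of the norm and induction. □

Thus solutions of nearby problems can hold the iterates back. A related mechanism for first-order conic methods is studied in [10].

## 3. The exponential lower bound

Let $\rho\ge0$. A *$\rho$-digitization* of a closed polygon $T$ assigns to $T$ every pixel whose closed $\rho$-neighborhood lies in $T$, and no pixel at distance more than $\rho$ from $T$. The remaining pixels may be assigned or not, arbitrarily.

**Theorem 2.** *Fix $D\ge3$ pairwise nonparallel directions, $w\ge2$, $\rho\ge0$ and $\varepsilon>0$. There are constants $c,C>0$ such that, for all sufficiently large $N$, the body contains twelve convex polygons as follows. Each has at most five vertices and contains a disc of radius $cN$, and any two are at least $cN$ apart. Seven are PTVs and five are OARs, with levels in $\{10,\,15,\,10(D-1)\}$. For every $\rho$-digitization of the polygons:*

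(i) *$L$ is full dimensional.*

(ii) *There is a family $\mathcal E$ of more than $cN$ pairwise disjoint sets, each of at most $C$ pixels, with the following property. If $x^0=0$, or if $x^0\in X$ and $\operatorname{dist}(x^0,L)\ge\varepsilon\sqrt I$, then every $\mathcal E$-skipping sequence has $x^t\notin L$ for all $t\le2^{cN}$.*

In particular, the bound holds for projections onto arbitrary blocks of at most $cN$ pixel constraints. It even holds if each step projects onto the intersection of all the constraints except the at most $C$ that belong to some $E_\mu$.

The proof uses the familiar device of repeated doubling, but obtains order $N$ doublings from a fixed number of polygons. Five polygons form a loop that passes an excess of intensity from one beamlet to a nearby parallel one, losing at most half of it on each turn. Five more form a loop that doubles an excess on each turn. The eleventh joins the loops at a place where the excess may have become exponentially small. Together they prevent a certain beamlet from being used at full intensity, although the violation caused by doing so can be made exponentially small. The twelfth polygon makes it expensive, in Euclidean distance, to do without that beamlet.

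### 3.1. The treatment plans

A *beam line* is a line parallel to one of the $D$ directions.

**Lemma 3.** *There are distinct beam lines $\ell_1,\dots,\ell_{10}$ and distinct points*
$$P_1=\ell_1\cap\ell_2\cap\ell_3,\quad P_2=\ell_2\cap\ell_4,\quad P_3=\ell_3\cap\ell_4,\quad P_4=\ell_4\cap\ell_5,\quad P_5=\ell_5\cap\ell_1,$$
*$P_6,\dots,P_{10}$, defined by adding 5 to every index above, and $P_{11}=\ell_1\cap\ell_6$, such that any beam line containing two of the points is named in the definitions of both.*

**Proof.** Take $\ell_1,\ell_2,\ell_3$ through the origin in directions $1,2,3$, and take $\ell_4\ne\ell_1$ in direction 1. Let $\ell_5$ vary among the lines of direction 2. Among the first five points, the only pairs without a named common line are $P_1P_4$, $P_2P_5$ and $P_3P_5$. In each pair, one point is fixed and the other slides along a line that does not contain the first. Hence all but finitely many choices of $\ell_5$ make the five points distinct and put none of these pairs on a beam line.

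Construct $\ell_6,\dots,\ell_{10}$ in the same way with directions 1 and 2 interchanged, and translate this second group by a vector $v$. For $v$ outside finitely many lines, no beam line contains points of both groups.

The point $P_{11}$ must avoid finitely many points of $\ell_1$, namely $P_1$, $P_5$ and the intersections with beam lines through $P_2,P_3,P_4$. This excludes finitely many further lines of vectors $v$. The same argument applies to $P_{11}$ and the second group. □

Shrink this configuration into the open disc of radius $1/2$ about the origin. Let $\mathcal L$ be the set of all beam lines through the eleven points. We call its members other than $\ell_1,\dots,\ell_{10}$ *auxiliary*. Each auxiliary line contains exactly one of the points. Within the same disc, choose a closed segment $\Sigma\subset\ell_1$ of positive length that meets no other line of $\mathcal L$.

For $1\le b\le10$, choose an affine function $\varphi_b$ with zero set $\ell_b$ and gradient of norm at most 1, such that
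$$\varphi_3=2\varphi_2-\varphi_1,\qquad\varphi_8=2\varphi_7-\varphi_6 .\tag{1}$$
This is possible because three pairwise independent linear forms on the plane satisfy a linear relation with no zero coefficient. For $\omega\in\mathbb R^2$, put
$$s_b(\omega)=\frac{N\varphi_b(\omega/N)}{10(w+\rho)} .$$
Then $s_b$ changes by at most $0.1$ over a distance of $w+\rho$.

Let $n=\lfloor\delta N\rfloor$, where $\delta>0$ is a small constant. All conditions on $\delta$ will be upper bounds independent of $N$. Once $\delta$ is fixed we take $N$ large; in particular, $n\ge50$. Define the pentagon and the triangle
$$\Pi=\{(u,v)\in[0,4n]^2: v\le u+2\},\qquad \Delta=\{(u,v)\in[0,12n]^2: v\le u-1\}.$$
Table 1 defines eleven of the polygons. Its last column is explained below.

**Table 1.** The first eleven structures.

| Polygon | Definition | Type | Level | Inequality |
|---|---|---|---|---|
| $T_1$ | $(s_1,s_2)\in\Pi$ | OAR | $15$ | $\xi_1\le\xi_2+\xi_3$ |
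| $T_2$ | $(s_2,s_4)\in\Pi$ | PTV | $10(D-1)$ | $\xi_2\le\xi_4$ |
| $T_3$ | $(s_3,s_4)\in\Pi$ | PTV | $10(D-1)$ | $\xi_3\le\xi_4$ |
| $T_4$ | $(s_4,s_5)\in\Pi$ | OAR | $10$ | $\xi_4\le\xi_5$ |
| $T_5$ | $(s_5,s_1)\in\Pi$ | PTV | $10(D-1)$ | $\xi_5\le\xi_1$ |
| $T_6$ | $(s_7,s_6)\in\Delta$ | OAR | $15$ | $\xi_7+\xi_8\le\xi_6$ |
| $T_7$ | $(s_9,s_7)\in\Delta$ | PTV | $10(D-1)$ | $\xi_9\le\xi_7$ |
| $T_8$ | $(s_9,s_8)\in\Delta$ | PTV | $10(D-1)$ | $\xi_9\le\xi_8$ |
| $T_9$ | $(s_{10},s_9)\in\Delta$ | OAR | $10$ | $\xi_{10}\le\xi_9$ |
| $T_{10}$ | $(s_6,s_{10})\in\Delta$ | PTV | $10(D-1)$ | $\xi_6\le\xi_{10}$ |
| $T_{11}$ | $(s_1,s_6)\in[3n,4n]\times[11n,12n]$ | OAR | $10$ | $\xi_1\le\xi_6$ |

The last polygon, $T_{12}$, is a PTV of level 10. It is the rectangle of points with $0\le s_1\le n/2$ whose orthogonal projection onto $N\ell_1$ lies in $N\Sigma$.

There is a constant $C_1$, independent of $\delta$ and $N$, such that $T_\nu$ lies within distance $C_1n$ of $NP_\nu$ for $\nu\le11$, and $T_{12}$ lies within $C_1n$ of $N\Sigma$. The *band* of $\ell\in\mathcal L$ is the set of beamlets parallel to $\ell$ whose center lines are within $2C_1n$ of $N\ell$. The bands contain $O(\delta I)$ beamlets in all. For small $\delta$ and large $N$, the following hold.

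- The polygons lie in the body and have the size and separation stated in Theorem 2.
- No beamlet belongs to two bands.
- The beamlets through a pixel of $T_\nu$, $\nu\le11$, belong to the bands of the $D$ beam lines through $P_\nu$.
- A pixel of $T_{12}$ lies in one beamlet of the band of $\ell_1$ and in $D-1$ beamlets that belong to no band.

A beamlet in the band of $\ell_b$ is a *$b$-beamlet*. Its *position* is the value of $s_b$ on its center line. If its intensity is $x_i$, its *excess* is
$$x_i-5\quad\text{for }b\in\{1,4,7,8,10\},\qquad 5-x_i\quad\text{for }b\in\{2,3,5,6,9\}.$$
On $X$, all excesses lie in $[-5,5]$. A beamlet in the band of an auxiliary line through $P_\nu$ has *default intensity* 10 if $T_\nu$ is a PTV, and 0 if $T_\nu$ is an OAR.

At a given pixel, write $\xi_b$ for the excess of the $b$-beamlet through it. For $x\in X$, the dose constraint at a pixel of $T_\nu$ implies the inequality in Table 1. If the auxiliary beamlets have their default intensities, the two are equivalent and have the same slack. For example, the dose in $T_2$ is $10-\xi_2+\xi_4$ plus $D-2$ auxiliary intensities. The dose in $T_1$ is $15+\xi_1-\xi_2-\xi_3$ plus $D-3$ auxiliary intensities.

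We use two properties of the digitization. They follow from the choice of $s_b$ and the fact that every point is within $\sqrt2/2<w/2$ of $\mathbb Z^2$.

**(A)** For every pixel of $T_\nu$ there is an $\omega\in T_\nu$ such that each $b$-beamlet through the pixel has position within $0.1$ of $s_b(\omega)$.

**(B)** Suppose that $\nu\le11$ and that $\omega$ satisfies each inequality defining $T_\nu$ with slack at least $0.2$. Then a nearest pixel to $\omega$ is assigned to $T_\nu$. This pixel lies in every beamlet whose center line contains $\omega$, and each $b$-beamlet through it has position within $0.1$ of $s_b(\omega)$.

### 3.2. The feasible region

Put
$$q=(10/9)^{1/5},\qquad g(s)=\min\{1,q^{\,n-s}\},\qquad(\alpha_1,\dots,\alpha_5)=(5,\ 3.5,\ 3.5,\ 4,\ 4.5).$$
The *profile* assigns the excess $\alpha_bg(s)$ to the $b$-beamlet of position $s$, for $1\le b\le5$.

Consider the inequality of Table 1 at a pixel of $T_1,\dots,T_5$. By (A) and (1), the position $s$ of the beamlet on its left and the position $s'$ of any beamlet on its right satisfy
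$$s'\le s+4.2 .\tag{2}$$
Hence $g(s')>0.9\,g(s)$. Also,
$$\alpha_1\le0.9(\alpha_2+\alpha_3),\qquad\alpha_2=\alpha_3\le0.9\alpha_4,\qquad\alpha_4\le0.9\alpha_5,\qquad\alpha_5\le0.9\alpha_1 .$$
So the profile satisfies the inequalities of $T_1,\dots,T_5$ strictly.

**Lemma 4.** *$L$ is full dimensional.*

**Proof.** Give the auxiliary beamlets their default intensities, and give intensity 5 to the beamlets outside the bands.

For $6\le b\le10$, give the $b$-beamlet of position $s$ the excess $\eta4^{-s}$, with $\eta>0$ so small that all these excesses are below 5. At a pixel of $T_6,\dots,T_{10}$, (A) and (1) show that each position on the left of the inequality exceeds the position on the right by at least $0.8$. Since $4^{-0.8}<1/2$, these inequalities hold strictly.

For $1\le b\le5$, use the profile multiplied by a number in $(0,1)$ so small that the inequalities of $T_{11}$ hold strictly. The dose in $T_{12}$ is then at least $5D>10$.

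This point of $X$ meets the levels of all twelve structures strictly. All sufficiently close interior points of $X$ therefore belong to $L$. □

There is a 1-beamlet with position in $[1,2]$, since neighboring positions differ by at most $0.1$. Fix one and call it $i_*$.

**Lemma 5.** *Every $x\in L$ has $x_{i_*}<6$. Moreover, $\operatorname{dist}(0,L)\ge\varepsilon_0\sqrt I$ for large $N$, where $\varepsilon_0>0$ does not depend on $\delta$ or $N$.*

**Proof.** Suppose that $x\in L$ and that $i_*$ has excess at least 1.

*The first loop.* Let a 1-beamlet have position $s\in[1,3n+1]$ and excess at least $e>0$. Apply (B) to $T_1$ at $(s_1,s_2)=(s,s+1)$, where $s_3=s+2$. We obtain a 2-beamlet or a 3-beamlet with excess at least $e/2$ and position in $[s+0.9,s+2.1]$.

Next apply (B) to $T_2$ or $T_3$, as appropriate, then to $T_4$, and then to $T_5$. Each time use the point with coordinates $(u,u+1)$, where $u$ is the position of the beamlet just found. This gives a 1-beamlet with excess at least $e/2$ and position in $[s+3.6,s+5.4]$.

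Starting from $i_*$, at most $n$ such turns produce a 1-beamlet with position $u\in[3n+1,3n+7]$ and excess at least $2^{-n}$. Applying (B) to $T_{11}$ at $(u,12n-2)$ gives a 6-beamlet with excess at least $2^{-n}$ and position within $0.1$ of $12n-2$.

*The second loop.* Let a 6-beamlet have position $s\in[12,12n-1]$ and excess at least $e>0$. Apply (B) to $T_{10}$ and then to $T_9$, using points $(u,u-2)$ in the same manner. We obtain a 9-beamlet with excess at least $e$ and position $s'\in[s-4.2,s-3.8]$.

It follows that *every* 7-beamlet or 8-beamlet with position $v\in[1,s-6.2]$ has excess at least $e$: apply (B) to $T_7$ or $T_8$ at $(s',v)$.

Now apply (B) to $T_6$ at $(s_7,s_6)=(s-9,s-11)$, where $s_8=s-7$. The 7-beamlet and the 8-beamlet through the resulting pixel have positions in $[1,s-6.2]$. Its 6-beamlet therefore has excess at least $2e$, and its position is within $0.1$ of $s-11$.

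This turn can be made $n+3$ times, because
$$12n-2.1-11.1(n+2)\ge12\qquad(n\ge50).$$
We arrive at an excess of at least 8, which is impossible in $X$. This proves the first assertion.

For the second, let $\psi\in(0,\pi/2]$ be the smallest angle between direction 1 and another beam direction. On the center line of $i_*$ in $T_{12}$, choose points at spacing $\lambda=(w+2)/\sin\psi$, staying at least $\rho+1$ from the two ends. For large $N$ there are at least $|\Sigma|N/(2\lambda)$ such points, where $|\Sigma|$ is the length of $\Sigma$.

Their nearest pixels are assigned to $T_{12}$ and lie in $i_*$, and no two of them share any other beamlet. At each of these pixels, the other $D-1$ intensities of any $x\in L$ sum to more than 4. Consequently,
$$\|x\|^2\ge\frac{16}{D-1}\cdot\frac{|\Sigma|N}{2\lambda}.$$
Since $I=O(N)$, the assertion follows. □

### 3.3. The nearly feasible points

Let $m=\lfloor n/5\rfloor$ and $\sigma_\mu=2n+5(\mu-1)$ for $1\le\mu\le m$. Let $E_\mu$ consist of those pixels of $T_1,\dots,T_5$ at which the beamlet on the left of the inequality has position at most $\sigma_\mu$, while some beamlet on the right has position greater than $\sigma_\mu$.

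By (2), the former position lies in $(\sigma_\mu-4.2,\sigma_\mu]$, so the sets $E_\mu$ are pairwise disjoint. The latter lies in $(\sigma_\mu,\sigma_\mu+4.2]$. Thus $E_\mu$ is covered by six parallelograms of bounded size, and $|E_\mu|\le C$. These sets form our family $\mathcal E$.

**Lemma 6.** *Let $z\in X$ have the profile on bands $1,\dots,5$, excess zero on bands $6,\dots,10$, and the default intensities on the auxiliary bands. Then the hypothesis of Lemma 1 holds with $\tau=5q^{-n}\sqrt I$.*

**Proof.** Obtain $z^\mu$ from $z$ by setting to zero the excesses at positions greater than $\sigma_\mu$ in bands $1,\dots,5$. Then $z^\mu\in X$. Since $\sigma_\mu\ge2n$, no coordinate changes by more than $5q^{-n}$.

At a pixel of $T_1,\dots,T_5$ outside $E_\mu$, there are two possibilities. Either no term of the inequality has changed, or its left side is now zero and its right side is nonnegative. In both cases it holds.

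In $T_6,\dots,T_{10}$ the inequalities read $0\le0$. The same is true in $T_{11}$, where the 1-beamlets have positions at least $3n-0.1>\sigma_\mu$. In $T_{12}$ the 1-beamlets have positions at most $n/2+0.1$. Their intensity is therefore 10, which by itself meets the level. □

**Proof of Theorem 2.** Only the bound on $t$ remains to be proved. By Lemma 5 we may assume $\varepsilon\le\varepsilon_0$, so that $x^0=0$ is included in the case $\operatorname{dist}(x^0,L)\ge\varepsilon\sqrt I$. Choose $\delta$ so small that the bands contain at most $(\varepsilon/40)^2I$ beamlets.

Let $z$ be as in Lemma 6 on the bands, and equal to $x^0$ elsewhere. Then $\|x^0-z\|\le\varepsilon\sqrt I/4$. If $x^t\in L$, Lemmas 1 and 6 give
$$\varepsilon\sqrt I\le\|x^t-x^0\|\le2\|x^0-z\|+2\tau t\le\tfrac12\varepsilon\sqrt I+10\,tq^{-n}\sqrt I .$$
Hence $t\ge\varepsilon q^n/20$. For a small enough $c>0$ and all large $N$, this exceeds $2^{cN}$, and also $m>cN$. □

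## 4. The sharpness of the lower bound

The block size $cN$ in Theorem 2 is optimal up to a constant factor. Indeed, let $u$ be the projection of $x^0$ onto $L$. By Carathéodory's theorem, $x^0-u$ is a nonnegative combination of at most $I$ outer normals of constraints active at $u$. So $u$ is also the projection of $x^0$ onto some $L(B)$ with $|B|\le I=O(N)$, and one such step solves the problem.

The order of the exponent and the number of beams are optimal as well.

**Theorem 7.** *Fix the beam directions and $w$. There is a constant $C$ such that, for every $N\ge2$, every plan with full dimensional $L$, every starting point in $X$ and every order of the constraints, ART3 and ART3+ stop after at most $2^{CN}$ checks. If $D\le2$, they stop after at most $N^C$ checks.*

We need a rough quantitative form of finite convergence. Its proof combines the use of an inscribed ball, as in [11], with the fact that a reflection preserves distances to points of its mirror, as in [12].

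**Lemma 8.** *Suppose that $L$ contains the ball with center $y$ and radius $r>0$, and that $\|x^0-y\|\le\kappa r$ with $\kappa\ge2$. Then ART3 and ART3+ make $O((K\kappa)^5)$ checks.*

**Proof.** Describe $L$ by $2K$ inequalities $f\ge0$, where each $f$ is affine with a unit gradient. An update at a point with $f(x)=-h<0$ moves a distance $s\in[h,2h]$ along that gradient. For every $v$,
$$\|x-v\|^2-\|x'-v\|^2=2sf(v)+s(2h-s).\tag{3}$$
The last term is nonnegative, and it vanishes for a reflection. Every slab has width at least $2r$, so updates of length at most $r$ are reflections.

At an iterate $x\notin L$, let $\Lambda$ be the total length of all remaining updates. Let $u$ be the projection of $x$ onto $L$, and put $d=\|x-u\|$. Both $d$ and $\|u-y\|$ are at most $\|x-y\|\le\kappa r$. By convexity, $L$ contains the ball of radius $d/\kappa$ about
$$v=u+\frac{d}{\kappa r}(y-u),$$
and $\|x-v\|\le2d$. Summing (3) yields
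$$\Lambda\le2\kappa d .\tag{4}$$

Let $V=\max_f(-f(x))$. The point $x+\frac{V}{V+r}(y-x)$ lies in $L$, so $d\le\kappa V$. A full sweep starting at $x$ visits every $L_k$, and so has length at least $V\ge\Lambda/(2\kappa^2)$. Hence some number $F=O(\kappa^2\log\kappa)$ of full sweeps always reduces the remaining length by a factor of at least $8\kappa^2$. Initially $\Lambda\le2\kappa^2r$, so after $F$ full sweeps only reflections occur.

Let $x\notin L$ be an iterate at the start of a later full sweep, and let $x^*$ be the final iterate. By (3) and (4), summing over the remaining updates,
$$\sum2sf(x^*)=\|x-x^*\|^2\ge\frac{\Lambda^2}{4\kappa^2}.$$
Some inequality still to be used therefore has $f(x^*)\ge\Lambda/(8\kappa^2)$. After $F$ more full sweeps, all iterates are within $\Lambda/(8\kappa^2)$ of $x^*$, and this inequality is never used again. There are $2K$ inequalities, so either algorithm makes $O(KF)$ full sweeps.

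In an inner loop of ART3+, consecutive passes without a deletion are sweeps of ART3 on a subsystem, to which the same $y$, $r$ and $\kappa$ apply. With at most $K$ deletions, the loop makes $O(K^2F)$ passes. The total number of checks is thus $O(K^4F^2)$. □

**Proof of Theorem 7.** Maximize $t$ subject to
$$\underline p_k+t\le\langle a_k,x\rangle\le\bar p_k-t\qquad(1\le k\le K).$$
The optimum is positive because $L$ is full dimensional. Because of the intensity bounds, it is finite and attained at a vertex. By Cramer's rule it is at least $1/|\det M|$, for some nonsingular matrix $M$ of order $I+1$ with rows $(a_k,\pm1)$.

Thus $L$ contains a ball of radius $1/(\sqrt D\,|\det M|)$, and Lemma 8 applies with $\kappa=10\sqrt{DI}\,|\det M|$. Hadamard's inequality gives $|\det M|\le(D+1)^{(I+1)/2}=2^{O(N)}$, which proves the first assertion.

If $D\le2$, each $a_k$ is a unit vector or the incidence vector of an edge of a bipartite graph whose sides are the two beams. The matrix with rows $a_k$ is then totally unimodular. Expanding $\det M$ along its last column gives $|\det M|\le I+1$, and the second assertion follows. □

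## 5. Comparison of ART3 and ART3+

Theorems 2 and 7 show that both algorithms have worst-case cost $2^{\Theta(N)}$ when $D\ge3$. On a particular input, however, either can be exponentially better than the other.

**Theorem 9.** *Fix $D\ge3$ pairwise nonparallel directions and $w\ge2$, and use the natural order. There is a $c>0$ such that, for all large $N$, some plan with full dimensional feasible region, consisting of twelve convex polygons and four single pixels, has two starting points in $X$ with the following properties.*

(i) *From the first, ART3 stops after $3K$ checks and ART3+ makes at least $2^{cN}$ updates.*

(ii) *From the second, ART3+ stops after $2K+3$ checks and ART3 makes at least $2^{cN}$ updates.*

**Proof.** We add four pixels to the plan of Section 3 with $\rho=0$. Throughout, $L$ denotes the feasible region before this addition.

*The four pixels.* In the open disc of radius $1/2$, choose $Q_1\in\ell_1\setminus\Sigma$ on no other line of $\mathcal L$. Since $D\ge3$, there are two different nonhorizontal beam directions, the first of which is not direction 1. Choose $Q_2,Q_3$ on the line through $Q_1$ in the first of them, and $Q_4$ on the line through $Q_3$ in the second. Do this so that a scan by rows meets $Q_1,Q_2,Q_3,Q_4$ in this order.

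By avoiding finitely many choices of $Q_4$, we ensure that it shares no beam line with $Q_1$ or $Q_2$. By taking all four points close together, we ensure that the beam lines through them, other than $\ell_1$, miss $\Sigma$ and all the $P_\nu$.

Translate the points $NQ_1,\dots,NQ_4$ by a common bounded vector so that the first lies on the center line of $i_*$ and the first three lie on the center line of one beamlet. Then slide the last two a bounded distance parallel to that beamlet, so that they too lie on a common center line. Let $j_1,\dots,j_4$ be the nearest pixels.

For large $N$ they occur in this order. The pixels $j_1,j_2,j_3$ share one beamlet, $j_3,j_4$ share another, and there is no other sharing. Let $G$ be the set of beamlets through these pixels other than $i_*$, which passes through $j_1$. For small $\delta$, no beamlet of $G$ contains a pixel of the twelve polygons. Thus $L$ is the product of $[0,10]^G$ with a set in the remaining coordinates.

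Take $z$ as in Lemma 6, let $u$ be its projection onto $L$, and put $R=\|z-u\|\le10\sqrt I$. We have $z_{i_*}=10$ and, by Lemma 5, $u_{i_*}<6$. Make $j_1,j_2,j_4$ PTVs and $j_3$ an OAR. Give $j_1$ the level $\lfloor u_{i_*}\rfloor+5(D-1)$, and the other three the level $5D$.

*The starting points.* Both starting points agree with $u$ outside $G$. Let $\gamma>0$ be a small constant depending only on $D$. We measure the slacks at the four new levels in units of $\gamma$, a negative slack being a violation.

Each new pixel has a beamlet in $G$ that it shares with none of the others. Start with intensity 5 on $G$, and adjust these four beamlets to obtain the slacks specified below. For small $\gamma$, all updates listed below are reflections and keep the intensities on $G$ in $[3,7]$. The old constraints therefore remain satisfied until an update is made on $j_1$.

Put $\theta=2/D\le2/3$. An update on a pixel with slack $-v$ changes each of its intensities by $\theta v\gamma$, upward for a PTV and downward for an OAR. Its own slack becomes $v$. The slack of a pixel sharing a beamlet with it rises by $\theta v$ if the two have the same type, and falls by $\theta v$ otherwise.

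For (i), put $W=D(2D+1)/2$ and begin with the slacks $(4,0,-2D,4-W)$. The first sweep of either algorithm gives
$$(4,0,-2D,4-W)\xrightarrow{j_3}(0,-4,2D,-W)\xrightarrow{j_4}(0,-4,-1,W).$$
With $\zeta=1+4\theta<4$, the second sweep of ART3 continues
$$\xrightarrow{j_2}(4\theta,4,-\zeta,W)\xrightarrow{j_3}\bigl(\theta(4-\zeta),\,4-\theta\zeta,\,\zeta,\,W-\theta\zeta\bigr).$$
All slacks are positive, so ART3 stops after its third sweep. ART3+ instead enters its inner loop with the list $(j_3,j_4)$. Its only update there is on $j_3$, giving $(-\theta,-4-\theta,1,W-\theta)$. Its next update is on $j_1$, at slack $-\theta$.

For (ii), begin with $(2-2\theta,-1,\theta-D,2)$. The first sweep gives
$$(2-2\theta,-1,\theta-D,2)\xrightarrow{j_2}(2-\theta,1,-D,2)\xrightarrow{j_3}(-\theta,-1,D,0).$$
ART3+ enters its inner loop with $(j_2,j_3)$. It updates on $j_2$, reaches $(0,1,D-\theta,0)$, and stops after $2K+3$ checks in all. The next update of ART3 is instead on $j_1$, again at slack $-\theta$.

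*The slower algorithm.* In either case, let $y$ be the output of the faster algorithm, and let $x'$ be the iterate of the slower one just after its update on $j_1$.

The new feasible region is full dimensional. Indeed, small changes to $y$ in the four unshared beamlets make the new constraints strict, and the resulting point of $L$ is a limit of interior points of $L$.

Replace the $G$-coordinates of $z$ and of each $z^\mu$ by those of $y$, obtaining $\hat z$ and $\hat z^\mu$. Each $\hat z^\mu$ satisfies the four new constraints, because $y$ does, $j_1$ is a PTV, and $\hat z^\mu_{i_*}=10\ge y_{i_*}$. Thus Lemma 1 applies to the new plan with $\hat z$ and $\tau=5q^{-n}\sqrt I$. By the product structure of $L$, every feasible point is at distance at least $R$ from $\hat z$.

Outside $G$, the point $x'$ differs from $u$ only by an increase of $\theta^2\gamma$ in coordinate $i_*$. On $G$ it is within $O(\gamma)$ of $y$, with a constant depending only on $D$. Since $z_{i_*}-u_{i_*}>4$, for small $\gamma$ we have
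$$\|x'-\hat z\|^2\le R^2-8\theta^2\gamma+O(\gamma^2)\le R^2-\theta^2\gamma .$$
Hence $R-\|x'-\hat z\|\ge\theta^2\gamma/(20\sqrt I)$. By Lemma 1, applied from $x'$ onward, at least $\theta^2\gamma q^n/(200I)$ further updates are needed. This is at least $2^{cN}$ for some $c>0$ and all large $N$. □

## 6. Conclusions

In the planning model of [2] with at least three beams, no control turns the finite convergence of ART3 into polynomial convergence. Twelve convex structures force $2^{\Omega(N)}$ steps, and cyclic control already attains $2^{O(N)}$. Skipping satisfied constraints can gain an exponential factor from one starting point and lose one from another.

The results have limits. They are asymptotic, and our constants are too weak to say anything about the grid used in [2]. They concern exact feasibility in the 0–1 dose model. The example tolerates bounded changes of the contours, but we do not claim that it tolerates changes of the dose levels, attenuation or scatter. The starting points in Theorem 9 are specially chosen, whereas Theorem 2 applies to the usual start at zero.

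Finally, Theorem 2 indicates what a polynomial method must do differently. On our plans it must take a step that is not built from $B$-steps missing some $E_\mu$. Rescaling, momentum and steps that aggregate all the constraints are not excluded by our argument.

## References

[1] G.T. Herman, A relaxation method for reconstructing objects from noisy X-rays, Math. Program. 8 (1975) 1–19.

[2] G.T. Herman, W. Chen, A fast algorithm for solving a linear feasibility problem with application to intensity-modulated radiation therapy, Linear Algebra Appl. 428 (2008) 1207–1217.

[3] J.-L. Goffin, On the non-polynomiality of the relaxation method for systems of linear inequalities, Math. Program. 22 (1982) 93–103.

[4] J. Telgen, On relaxation methods for systems of linear inequalities, European J. Oper. Res. 9 (1982) 184–189.

[5] N. Alon, V.H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

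[6] W. Chen, G.T. Herman, Efficient controls for finitely convergent sequential algorithms, ACM Trans. Math. Software 37 (2010), Article 14.

[7] Y. Censor, W. Chen, P.L. Combettes, R. Davidi, G.T. Herman, On the effectiveness of projection methods for convex feasibility problems with linear inequality constraints, Comput. Optim. Appl. 51 (2012) 1065–1088.

[8] B.L. Gorissen, Guaranteed ε-optimal solutions with the linear optimizer ART3+O, arXiv:2101.00742.

[9] R.J. Gardner, P. Gritzmann, D. Prangenberg, On the computational complexity of reconstructing lattice sets from their X-rays, Discrete Math. 202 (1999) 45–71.

[10] S. Kang, H. Yang, Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449.

[11] J.-L. Goffin, The relaxation method for solving systems of linear inequalities, Math. Oper. Res. 5 (1980) 388–414.

[12] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.
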